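# AoI Violation Exponents under Adaptive Arrival Allocation in the Multi-Source M/G/1/1 Preemptive System: A Constant-Factor Criterion and an Exact High-Load Region with Background Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each source of a status update system may require that its age of information (AoI) exceed a threshold $w_i$ with probability at most $e^{-\theta_i}$. This paper asks which requirements can be met in the multi-source M/G/1/1 bufferless preemptive system when the Poisson sampling instants are allocated by an arbitrary causal policy with delivery feedback. Let $\nu$ be the throughput, and assume that the load $\rho=\sum_i1/(\nu w_i)$ is below one. For targets $\theta_i\ge C\ln(2/(1-\rho))$, a closed-form criterion determines the whole region of feasible exponents up to a constant factor. The constants do not depend on the number of sources, the thresholds, the arrival rate or the service distribution. The criterion also gives the optimal exponent of the maximal violation probability, up to a constant factor and an additive term of order $\ln(2/(1-\rho))$. Moreover, the region is found exactly in a many-source limit with finitely many classes. This exact result assumes an explicit high-load condition and a background class whose exponent is negligible relative to its threshold. Both results rest on one family of inequalities, which is shown to be necessary by a staged slowdown of the server and sufficient by a cascade of earliest-deadline-first schedulers.

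## I. Introduction

A monitor in the Internet of things (IoT) often tracks many processes through one transmitter. The freshness of each process is measured by the age of information (AoI), the time since the newest received update was generated [1]. Safety requirements concern the tail of the AoI. Each source has a threshold and a tolerated violation probability, and both can differ by orders of magnitude between sources.

Zhang *et al.* [2] studied such requirements in the multi-source M/G/1/1 preemptive system of Najm and Telatar [3]. They derived the violation probabilities and proposed their maximum over the sources as the measure of overall timeliness. For exponential service, they showed that the best fixed division of the total arrival rate solves a convex problem. Fixed divisions of a resource were also studied in [4], [5].

Other works let a scheduler choose the source. Li *et al.* [6] gave sufficient load conditions for AoI deadlines with tolerances in a slotted system. Zhou *et al.* [7] described slotted feasibility by a linear program whose size is exponential in the number of sources. Srivastava *et al.* [8] found the optimal tail exponent of the largest age for a fixed number of sources and one growing threshold. Lin *et al.* [9], [10] analysed many-source decay rates of the peak AoI for periodic sources under particular schedulers. Even without randomness, exact feasibility is the pinwheel problem, which is PSPACE-complete [11].

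### A. Motivations and Novelty

The optimization in [2] raises a basic question: how small can the violation probabilities be if the same arrivals are allocated in the best possible way? To our knowledge, no closed-form condition is known that is both necessary and sufficient, even up to a constant factor in the exponents, for arbitrarily many sources with different thresholds and targets. The question matters because the best fixed division can be worse than the optimum by a factor exponential in the number of sources.

The difficulty is that the demand depends on the policy. An early update protects a source against a slow period of the server, but it also brings the next deadline forward. Protection therefore consumes throughput. We quantify this trade-off by *reserve inequalities*, one for each set of sources.

Several ingredients are borrowed. Our cost function is a form of the effective capacity [12]. The division of a freshness threshold into a period and a deadline comes from real-time databases [13]. Earliest-deadline-first (EDF) scheduling and its demand analysis are classical [14], [15]. Virtual deadlines with the dropping of less critical tasks come from mixed-criticality scheduling [16]. For exogenous packet arrivals, large-deviation optimal scheduling was obtained by Stolyar and Ramanan [17]. The new steps are a converse for all causal allocations and a choice of virtual deadlines under which the exponents of successive modes add up to that converse.

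### B. Contributions and Organization

Let $\nu$ be the throughput, $q_i=1/(\nu w_i)$, and $\rho=\sum_iq_i<1$. Let $\rho(y,z)$ be the sum of $q_i$ over the sources with $q_i>y$ and $\theta_i>z$. The contributions are as follows.

- For targets $\theta_i\ge C\ln(2/(1-\rho))$, feasibility is governed by
$$\Phi=\max\Big\{\max_iq_i\theta_i,\ \frac1{1-\rho}\int_0^\infty\!\!\int_0^\infty\frac{\rho(y,z)}{1-\rho(y,z)}\,dy\,dz\Big\}.$$
The targets are feasible if $\Phi\le1/400$ and infeasible if $\Phi>C$, where $C$ is universal (Theorem 2).
- The min-max AoI problem of [2] is solved over all causal allocations and all service distributions, up to a constant factor and an additive $O(\ln(2/(1-\rho)))$ in the exponent (Corollary 1).
- For many sources in finitely many classes, with a background class and at high load, the exponent region is given exactly by a convex feasibility problem (Theorem 3).

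Section II gives the model, and Section III studies the delivery process. Section IV establishes the reserve inequalities, from which Section V derives the main theorems. Section VI gives examples and Section VII concludes.

## II. System Model

There are $N$ sources, indexed by $\mathcal N=\{1,\dots,N\}$. Sampling instants, called arrivals, form a Poisson process of rate $\lambda$. At each arrival one source generates an update, which enters the server and discards any update in service. Service times are independent copies of a positive finite random variable $S$ with Laplace transform (LT) $L_S$, and they are independent of the arrivals. The system starts empty.

A *policy* chooses the source at each arrival. It may use the current time, all earlier arrivals, choices and deliveries, and independent randomization. The allocation of [2] is the *static* policy that chooses source $i$ independently with probability $\lambda_i/\lambda$.

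Let $\Delta_i(t)$ be the AoI of source $i$, taken as infinite before its first delivery. The thresholds are ordered as $w_1\le\dots\le w_N$.

**Definition 1.** The violation probability of source $i$ is
$$P_i^{\rm A}=\limsup_{H\to\infty}\frac1H\int_0^H\Pr\{\Delta_i(t)>w_i\}\,dt.\tag{1}$$
A positive vector $\boldsymbol\theta$ is *feasible* if some policy has $P_i^{\rm A}\le e^{-\theta_i}$ for all $i$. The infimum of $\max_iP_i^{\rm A}$ over all policies is denoted by $P_{\rm M}^*$.

The throughput $\nu=\lambda L_S(\lambda)$ does not depend on the policy. **We choose the time unit so that $\nu=1$.** In another unit, $w_i$ should be read as $\nu w_i$. Define
$$q_i=1/w_i,\qquad\rho=\sum_iq_i,\qquad\delta=1-\rho,\tag{2}$$
and assume $\delta>0$ throughout. We write $x(I)=\sum_{i\in I}x_i$ and $\theta_{\min}=\min_i\theta_i$. The letter $C$ denotes universal constants, and $C_\eta$ denotes constants that depend only on $\eta$.

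## III. Delivery Process of the M/G/1/1 System

Let $M(\psi)=\lambda L_S(\lambda-\psi)$, the moment generating function of the service time $\tilde S$ of a delivered update. Under a static policy, the inter-departure time and the AoI of a source with share $p=\lambda_i/\lambda$ both have the LT [2], [3]
$$\frac{pM(-s)}{s+pM(-s)}.\tag{3}$$
Let $u_p$ be the tail function of this law, and let $Y,Y_1,Y_2,\dots$ be independent variables with tail $u_1$.

The function $M$ is log-convex, with $M(0)=1$ and $M(\lambda)=\lambda$. Hence
$$1\le M(\psi)\le\lambda^{\psi/\lambda}\le e^{\psi/e},\qquad0\le\psi\le\lambda.\tag{4}$$
The least positive root $\alpha$ of $M(\psi)=\psi$ therefore lies in $[1,e]$. The LT of a positive measure converges up to its first real singularity, so (3) gives
$$\Lambda(\psi):=\ln\mathbb E[e^{\psi Y}]=-\ln\big(1-\psi/M(\psi)\big),\qquad0\le\psi<\alpha.\tag{5}$$
The ratio $\Lambda(\psi)/\psi$ increases strictly from $1$ to $\infty$. For $x\in(0,1)$, let $\psi>0$ solve $\psi=x\Lambda(\psi)$, and define
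$$\Gamma(x)=\frac1{\Lambda(\psi)}=\frac x\psi,\qquad\Gamma(0)=0,\qquad\bar\Gamma(x)=\frac x{1-x}.\tag{6}$$
Intuitively, a stream of rate $x$ needs a reserve of $\Gamma(x)$ updates for each unit of exponent.

Let $R(s,t)$ count the updates that are generated after $s$ and delivered by $t$, with $R(s,t)=0$ for $t\le s$.

**Lemma 1.** *$R(s,t)$ depends only on the arrivals in $(s,t]$ and their service times, and $\Pr\{R(s,t)<k\}=\Pr\{Y_1+\dots+Y_k>t-s\}$ for $k\ge1$. Moreover, $e^{p\alpha t}u_p(t)$ is nondecreasing in $t\ge0$ for each $p\in(0,1]$.*

**Lemma 2.** *$\Gamma$ is convex and increasing, with $\Gamma'(0)=1/\alpha$. For a universal $c_0>0$,*
$$c_0\bar\Gamma(x)\le\Gamma(x)\le\bar\Gamma(x),\qquad\Gamma'(x)\le4/(1-x)^2.\tag{7}$$

**Lemma 3.** *For $\eta\in(0,1)$ there are $x_\eta\in(0,1)$ and $h_\eta$, depending only on $\eta$, with the following properties. If $x<x_\eta$, then $(1-\eta)\Gamma(x)\le x/\alpha$. If $x\in[x_\eta,1)$ and $h\ge h_\eta$, there are an integer $k\ge1$ and a time $0<\tau\le h\Gamma'(x)$ such that*
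$$x\tau-k=(1-\eta)h\Gamma(x),\qquad\Pr\{R(0,\tau)<k\}\ge e^{-h}.\tag{8}$$

*Proof.* See Appendix A for all three lemmas. ∎

*Remark 1.* A static policy has $P_i^{\rm A}\ge e^{-\alpha w_i\lambda_i/\lambda}$ by Lemma 1. It can therefore meet $\boldsymbol\theta$ only if
$$\sum_iq_i\theta_i\le\alpha\le e.\tag{9}$$
In particular, its maximal violation probability is at least $e^{-e/\rho}$ for every $N$. Under an arbitrary policy, $R(t-w_i,t)=0$ almost surely forces a violation at time $t$. Hence every feasible $\boldsymbol\theta$ satisfies
$$\max_iq_i\theta_i\le\alpha\le e.\tag{10}$$

## IV. Reserve Inequalities

A source that is updated at rate $p_i$ receives $p_iw_i$ updates per threshold length and needs only one. We call $p_iw_i-1$ its *reserve*. For a rate vector $\boldsymbol x$ and a set $I$ with $x(I)<1$, define
$$F_{\boldsymbol x}(I)=\int_0^\infty\Gamma\big(x(I_z)\big)\,dz,\qquad I_z=\{i\in I:\theta_i>z\}.\tag{11}$$
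This section compares the total reserve of $I$ with (11).

### A. Necessity for Every Policy

**Proposition 1.** *Let $\eta\in(0,1)$ and $0<d\le\delta$. Suppose that $\boldsymbol\theta$ is feasible and $\theta_{\min}\ge C_\eta\ln(2/d)$. Then there is $\boldsymbol p\ge\boldsymbol q$ with $p(\mathcal N)\le1+d$ such that the numbers $b_i=(1+d)p_iw_i-1$ satisfy:*

*(a) $b(I)\ge(1-\eta)F_{\boldsymbol q}(I)$ for every $I\subseteq\mathcal N$;*

*(b) $b(I)\ge(1-\eta)F_{\boldsymbol p}(I)$ whenever $p(I)\le1-d$ and $\theta_i\Gamma'(p(I))\le w_i$ for all $i\in I$.*

*Proof.* See Appendix B. ∎

### B. Sufficiency by an EDF Cascade

Partition the sources into groups. Group $g$ has $n_g$ sources with a common threshold $w_g$, and it is given a total rate $p_g>0$, where $\bar p=\sum_gp_g<1$.

Fix levels $0=z_0<z_1<\dots<z_L$ with $z_1\ge1$ and $z_{m+1}\le2z_m$ for $m\ge1$. Give each group a rank $m_g\ge1$, the largest rank being $L$. Put
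$$h_m=z_m-z_{m-1},\qquad A_m=\{g:m_g\ge m\},\qquad H_m=4z_m/(1-\bar p)^2.$$
We use the convex function $G(x)=\max\{\Gamma^\circ(x),\,x\Gamma^\circ(x_0)/x_0\}$ in two cases. In case (a), $\Gamma^\circ=\bar\Gamma$ and $x_0=1/2$. In case (b), $\Gamma^\circ=\Gamma$ and $x_0\in(0,1/2]$. Assume that every set $I$ of groups satisfies
$$\sum_{g\in I}(p_gw_g-n_g)\ge\sum_{m=1}^Lh_mG\big(p(I\cap A_m)\big).\tag{12}$$

We need the following theorem of Edmonds and Shapley [18], [19]. Let $f$ be a supermodular set function with $f(\emptyset)=0$. Each ordering of the ground set defines a *greedy vector*, whose entries are the successive increments of $f$. A vector $\boldsymbol b$ satisfies $b(I)\ge f(I)$ for all $I$ if and only if it dominates a convex combination of greedy vectors.

Each summand on the right of (12) is supermodular because $G$ is convex, and greedy vectors are additive in $f$. The vector $(p_gw_g-n_g)_g$ thus dominates a sum over $m$ of vectors $(p_g\sigma_{g,m})_g$, where the $m$-th is a convex combination of greedy vectors of the $m$-th summand. With $s_{g,m}=\sigma_{g,1}+\dots+\sigma_{g,m}$, this gives
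$$\frac{n_g}{p_g}+s_{g,m_g}\le w_g,\qquad\sum_{g\in I}p_g\sigma_{g,m}\ge h_mG(p(I))\quad(I\subseteq A_m),\tag{13}$$
with equality for $I=A_m$. For $g\in A_m$, the ratio $\sigma_{g,m}/h_m$ is an average of slopes of $G$ on $[0,\bar p]$. Bounding these slopes as in (7) gives
$$\sigma_{g,m}\ge h_mG(x_0)/x_0,\qquad s_{g,m}\le H_m.\tag{14}$$

The *cascade policy* works as follows.

1. Group $g$ releases requests at the times $(U_g+j)/p_g$, $j=0,1,\dots$, and assigns them cyclically to its sources. The phases $U_g$ are independent and uniform on $[0,1]$.
2. The scheduler is idle when no request is pending. The next release starts mode 1.
3. In mode $m$, all pending and new requests of groups outside $A_m$ are discarded. A request of $g\in A_m$ has its deadline $s_{g,m}$ after its release.
4. Each arrival is given to the pending request with the earliest deadline, or to source 1 if none is pending. The request is completed if that update is delivered.
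5. Mode $m$ *fails* when a pending request reaches its deadline or when the mode has lasted $H_m$. Mode $m+1$ then starts, with $A_{L+1}=\emptyset$.

**Proposition 2.** *Under (12), the cascade policy gives every source $i$ of group $g$*
$$P_i^{\rm A}\le C\sum_{m=m_g}^L(mH_m)^2e^{-h_m}\quad\text{in case (a)},\tag{15}$$
$$P_i^{\rm A}\le\sum_{m=m_g}^L(C'mH_m)^{2m}e^{-z_m}\quad\text{in case (b)},\tag{16}$$
*where $C'$ depends only on $x_0$ and the number of groups.*

*Proof.* See Appendix C. ∎

## V. Optimizing Overall Timeliness

### A. Arbitrary Thresholds and Targets

Recall that $\rho(y,z)=q(\{i:q_i>y,\ \theta_i>z\})$, and define
$$W=\int_0^\infty\!\!\int_0^\infty\Gamma\big(\rho(y,z)\big)\,dy\,dz.\tag{17}$$
Let $\bar W$ be the same integral with $\bar\Gamma$ in place of $\Gamma$. The first theorem states that the spare capacity must essentially cover $W$.

**Theorem 1.** *Let $\eta\in(0,1)$. If $\boldsymbol\theta$ is feasible and $\theta_{\min}\ge C_\eta\ln(2/\delta)$, then $W\le(1+\eta)\delta$.*

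*Proof.* Apply Proposition 1(a) with $d=\eta\delta$ to $I=\{i:q_i>y\}$, and integrate over $y$. This gives
$$(1-\eta)W\le\sum_iq_ib_i\le(1+d)^2-\rho\le(1+3\eta)\delta.$$
Replacing $\eta$ by $\eta/5$ yields the claim. ∎

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every service distribution, every $\lambda$, every $N$ and all thresholds with $\rho<1$. Let $\theta_{\min}\ge C\ln(2/\delta)$ and*
$$\Phi=\max\big\{\max_iq_i\theta_i,\ \bar W/\delta\big\}.\tag{18}$$
*If $\Phi\le1/400$, then $\boldsymbol\theta$ is feasible. If $\Phi>C$, then $\boldsymbol\theta$ is not feasible.*

*Proof.* See Appendix D. ∎

*Remark 2.* Multiplying $\boldsymbol\theta$ by a scalar multiplies $\Phi$ by the same scalar. In the stated range, Theorem 2 thus locates the boundary of the feasible region within a universal factor in every direction. The policy in its proof uses the service distribution only through the throughput.

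**Corollary 1.** *Let $\rho<1$, $\rho_i=q_1+\dots+q_i$, $\rho_0=0$, and*
$$\Theta=\min\Big\{w_1,\ \delta\Big/\sum_{i=1}^N\frac{q_i^2}{(1-\rho_{i-1})(1-\rho_i)}\Big\}.\tag{19}$$
*Then $\Theta/C-C\ln(2/\delta)\le\ln(1/P_{\rm M}^*)\le C\Theta+C\ln(2/\delta)$.*

*Proof.* If all targets equal $\theta$, then $\bar W=\theta\sum_iq_i[\bar\Gamma(\rho_i)-\bar\Gamma(\rho_{i-1})]$, so $\Phi=\theta/\Theta$. By Theorem 2, a feasible $\theta$ is at most $\max\{C\Theta,C\ln(2/\delta)\}$. Conversely, $\theta=\Theta/400$ is feasible unless it is below $C\ln(2/\delta)$, in which case the lower bound is trivial. ∎

### B. The Exact Region at High Load

Fix $\lambda$ and the service distribution. Consider a sequence of systems with a scale parameter $n\to\infty$ and classes $c=0,1,\dots,K$, where $K$ is fixed. Class $c$ has $N_c$ sources with threshold $w_c$ and target $\theta_c$. Assume that:

- the class loads satisfy $N_c/w_c\to\varrho_c>0$, with $\varrho=\sum_{c=0}^K\varrho_c<1$;
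- the *critical* classes $c\ge1$ satisfy $w_c/n\to a_c\in(0,\infty)$ and $\theta_c/n\to\vartheta_c\in(0,\infty)$;
- the *background* class satisfies $\theta_0\to\infty$ and $\theta_0/w_0\to0$.

The background class may, for instance, have a much weaker target or a much longer threshold than the others. Call the targets *attainable* if, for each $\eta\in(0,1)$, the vector $(1-\eta)\boldsymbol\theta$ is feasible for all large $n$.

**Theorem 3.** *In this setting, the targets are attainable if there are $p_1,\dots,p_K\ge0$ with $\sum_cp_c\le1-\varrho_0$ and*
$$\sum_{c\in I}a_c(p_c-\varrho_c)\ge\int_0^\infty\Gamma\Big(\sum_{c\in I:\,\vartheta_c>z}p_c\Big)dz\quad\text{for all }I\subseteq\{1,\dots,K\}.\tag{20}$$
*This condition is also necessary whenever*
$$(1-\varrho)\,\Gamma'(1-\varrho_0)<\min_{c\ge1}\Gamma(\varrho_c).\tag{21}$$

*Proof.* See Appendix E. ∎

The constraints (20) are convex in $\boldsymbol p$. For fixed class proportions, (21) holds for all $\varrho$ sufficiently close to one.

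**Corollary 2.** *Let $K=1$ and assume (21). The targets are attainable if and only if $\vartheta_1\le a_1(1-\varrho)/\Gamma(1-\varrho_0)$. If in addition $w_0/w_1\to\infty$, then*
$$\ln(1/P_{\rm M}^*)\sim\frac{(1-\varrho)\,w_1}{\Gamma(1-\varrho_0)}.\tag{22}$$

*Proof.* For $p\in[\varrho_1,1-\varrho_0]$, condition (21) gives $(p-\varrho_1)\Gamma'(p)<\Gamma(p)$. Hence $(p-\varrho_1)/\Gamma(p)$ is largest at $p=1-\varrho_0$, which proves the first claim. For (22), take $\theta_0=\theta_1$ and apply the first claim along every subsequence. ∎

*Remark 3.* On the boundary in Corollary 2, $W/\delta$ tends to $\Gamma(\varrho_1)/\Gamma(1-\varrho_0)$. This ratio approaches one as $\varrho\to1$ with $\varrho_0$ fixed. The leading constant in Theorem 1 is therefore the best possible.

## VI. Examples

### A. Effect of the Spare Capacity

Let two classes with thresholds $w\le w'$ each carry load $\rho/2$, where $\rho\ge1/2$. The sum in (19) is of order $1/w+1/(\delta w')$, so $\Theta$ is of order $\min\{\delta w,\delta^2w'\}$. Up to the logarithmic term in Corollary 1, the optimal exponent is linear in the spare capacity for $\delta>w/w'$ and quadratic below that value.

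### B. Gain over the Static Allocation

For exponential service of rate $\mu$, (5) becomes $\Lambda(\psi)=-\ln(1-\psi+\kappa\psi^2)$, where $\kappa=\lambda\mu/(\lambda+\mu)^2$. Take $\lambda/\mu=0.6$, as in [2], and $\varrho_0=0.5$. Then $\alpha=1.6$, $1/\Gamma(0.5)\approx2.79$ and $\Gamma'(0.5)\approx1.11$. Since $\Gamma(x)\ge x/\alpha$, condition (21) holds for all $\varrho\ge0.83$.

At $\varrho=0.95$, the best attainable exponent of the critical class is about $0.31N_1$ for large $N_1$. By (9), every static allocation leaves some critical source with a violation probability above $0.028$.

## VII. Conclusion

We determined the feasible AoI violation exponents of the multi-source M/G/1/1 preemptive system up to a universal factor, for loads below one and targets of at least $C\ln(2/\delta)$. For many sources in finitely many classes, with a background class and under (21), the region was found exactly.

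The universal constants were not optimized. The exact region without a background class, or when (21) fails, is not determined here. Policies that also control the sampling times or the preemption rule lie outside the model.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* An update generated after $s$ is unaffected by earlier updates, because it preempts them. Thus $R(s,\cdot)$ counts the deliveries of a system that starts empty at $s$. The system is empty after each delivery, so this count is an ordinary renewal process with increments $Y_j$.

For the last claim, put $a=p\alpha$ and $k(t)=a-p\,\mathbb E[e^{a\tilde S};\tilde S\le t]$. Then $k(t)\ge a-pM(\alpha)=0$. By (3), for large $s$ the LT of $e^{at}u_p(t)$ is
$$\frac1{s-a+pM(a-s)}=\frac1{s(1-\hat k(s))},$$
where $\hat k$ is the LT of $k$. Hence $e^{at}u_p(t)=1+\int_0^t\sum_{j\ge1}k^{*j}$, which is nondecreasing. ∎

*Lemma 2.* The inverse of $\Gamma$ is $v\mapsto v\Lambda^{-1}(1/v)$. It is increasing, and it is concave as the perspective of a concave function. So $\Gamma$ is increasing and convex. Also $\Gamma(x)/x=1/\psi\to1/\alpha$ as $x\to0$.

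Since $M\ge1$,
$$\Lambda(\psi)\le-\ln(1-\psi)\le\psi/(1-\psi),\qquad0\le\psi<1.\tag{23}$$
Hence $\psi\ge1-x$ in (6), which gives $\Gamma\le\bar\Gamma$. Convexity then gives $\Gamma'(x)\le2\Gamma((1+x)/2)/(1-x)\le4/(1-x)^2$.

Let $\varphi=\psi/M(\psi)$. By (4), $\varphi\ge\psi-\psi^2/e$. For $\psi\le1/12$ it follows that $\Lambda\ge\varphi+\varphi^2/2\ge\psi+\psi^2/10$. Since $\Lambda(\psi)/\psi$ increases and $\alpha\le e$,
$$\Lambda'(\psi)\ge\Lambda(\psi)/\psi\ge1+c_1\psi\quad(0<\psi<\alpha),\qquad c_1=1/(120e).\tag{24}$$
Thus $1-x\ge c_1\psi/2$, and $\Gamma\ge(c_1/2)\bar\Gamma$. ∎

*Lemma 3.* Let $\psi$ be as in (6), and put $\beta=\Lambda(\psi)=1/\Gamma(x)$.

The function $\zeta(v)=\ln M(v)-\ln v$ is positive on $(0,\alpha)$, vanishes at $\alpha$, and has $\zeta''\ge\alpha^{-2}$. Therefore
$$\tfrac12(1-\psi/\alpha)^2\le\zeta(\psi)=-\ln(1-e^{-\beta}).$$
Since $\beta\ge(1-x)/x$, we have $\psi\ge(1-\eta)\alpha$ for all $x$ below some $x_\eta$. This proves the first claim.

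Now let $x\ge x_\eta$, so that $\beta\le e/x_\eta$. We have $\varphi=1-e^{-\Lambda}$, so $\varphi'>0$. In the product $\varphi'=M^{-1}(1-\psi M'/M)$, both factors are thus positive, nonincreasing and at most one. Consequently,
$$\Lambda'=e^\Lambda\varphi'\le e^\Lambda,\qquad\Lambda''=(\Lambda')^2+e^\Lambda\varphi''\le e^{2\Lambda}.$$
Put $\omega=\psi\Lambda'(\psi)-\beta=\int_0^\psi(\Lambda'(\psi)-\Lambda'(v))\,dv$. By (24),
$$e^{1+\beta}\ge\omega\ge\int_0^\psi(c_1\psi-e^{2\beta}v)_+\,dv=\tfrac12c_1^2e^{-2\beta}\psi^2.$$
Hence $\omega\le C_\eta$ and $\psi^2\Lambda''(\psi)\le C_\eta\omega$.

Take $k=\lfloor(1-\eta/2)h/\omega\rfloor$ and $V=\psi(Y_1+\dots+Y_k)-\beta k$. Under the probability measure with density $e^V$, the variable $V$ has mean $k\omega$ and variance $k\psi^2\Lambda''(\psi)\le C_\eta h$. For $h\ge h_\eta$, Chebyshev's inequality gives the event $(1-\eta)h<V\le h-\ln2$ tilted probability at least $1/2$. It follows that $\Pr\{V>(1-\eta)h\}\ge e^{-h}$.

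By Lemma 1, this is (8) with $\tau=(\beta k+(1-\eta)h)/\psi$. Finally, differentiating (6) gives $\Gamma'(x)=\Lambda'(\psi)/\omega$, so $\tau\le h(\beta/\omega+1)/\psi=h\Gamma'(x)$. ∎

### B. Proof of Proposition 1

It suffices to prove the inequalities for $\eta<1/5$ with the factor $(1-5\eta)/(1+\eta)$. Fix a policy that meets $\boldsymbol\theta$. Let $\mathcal F_s$ be generated by its randomization, the arrivals up to time $s$, and their service times.

*Step 1: the rates.* Choose $H$ so large that, for all $i$,
$$\frac1H\int_0^{H+4\theta_i/d^2}\Pr\{\Delta_i(s)>w_i\}\,ds\le2e^{-\theta_i}.\tag{25}$$
Let $\lambda H\hat p_i$ be the expected number of arrivals in $[0,H]$ given to source $i$, so that $\hat p(\mathcal N)=1$. Let $t$ be uniform on $[0,H]$ and independent of the system.

Whatever its source, an arrival is delivered with probability $L_S(\lambda)=1/\lambda$, and it remains the latest arrival for a mean time $1/\lambda$. Therefore, for $a\ge0$,
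$$\Pr\{\Delta_i(t)\le a\}\le\hat p_ia,\qquad\Pr\{\text{the latest arrival before }t\text{ belongs to }i\}\le\hat p_i.\tag{26}$$
By (25) and (26), $\hat p_iw_i\ge1-2e^{-\theta_i}\ge1-d$. The rates $p_i=\max\{\hat p_i,q_i\}$ thus satisfy $p(\mathcal N)\le1+d$.

*Step 2: a staged slowdown.* Fix a nonempty $I$. Let $\boldsymbol x=\boldsymbol q$ in case (a) and $\boldsymbol x=\boldsymbol p$ in case (b), so that $x(I)\le1-d$. Put $h=\eta\theta_{\min}$ and $m_i=\lfloor(1-\eta)\theta_i/h\rfloor$. Then
$$(1-2\eta)\theta_i\le m_ih\le(1-\eta)\theta_i.\tag{27}$$
For $1\le m\le L=\max_{i\in I}m_i$, let $X_m=x(\{i\in I:m_i\ge m\})$. This sequence is nonincreasing. Let $m^*$ be the number of its terms that are at least $x_\eta$.

For $m\le m^*$, take $(k_m,\tau_m)$ from Lemma 3 with $x=X_m$. For $m>m^*$, take $k_m=0$ and $\tau_m=h/\alpha$. Put $T_m=\tau_1+\dots+\tau_m$. Lemmas 2 and 3 give
$$X_m\tau_m-k_m\ge(1-\eta)h\Gamma(X_m),\qquad T_{m_i}\le\theta_i\Gamma'(x(I))\le4\theta_i/d^2.\tag{28}$$
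Let $E$ be the event that
$$R(t+T_{m-1},t+T_m)<k_m\ \text{ for all }m\le m^*,\quad\text{and}\quad R(t+T_{m^*},t+T_L)=0.$$
Conditioning on $E$ does not change the joint law of $t$ and the history up to $t$. We claim that, for each fixed $t$,
$$\Pr\{B\mid E\}\le e^{mh}\Pr\{B\}\quad\text{for all }B\in\mathcal F_{t+T_m}.\tag{29}$$
For $m\le m^*$, let $E'$ be obtained from $E$ by deleting its first $m$ constraints. For $m>m^*$, let $E'=\{R(t+T_m,t+T_L)=0\}$. In both cases $E\subseteq E'$, and $E'$ is independent of $\mathcal F_{t+T_m}$. Moreover, $\Pr\{E\}\ge e^{-mh}\Pr\{E'\}$ by (8) and the bound $u_1(a+v)\ge e^{-\alpha a}u_1(v)$ from Lemma 1. This proves (29).

*Step 3: the demand of one source.* Fix $i\in I$, and put $T=T_{m_i}$ and $a=\min\{\Delta_i(t),w_i\}$. Let $D_i$ be the number of deliveries of source $i$ in $(t,t+T]$, and let $J_i$ be its violation time there.

The update held at $t$ keeps the source fresh for at most $w_i-a$, and each new update does so for at most $w_i$. Hence $J_i\ge T-(w_i-a)-D_iw_i$. If $J_i\le dw_i$, integrality gives
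$$D_i\ge\ell_i:=\big(\lceil(T-dw_i+a)/w_i\rceil-1\big)_+.$$
Write $T-dw_i=jw_i+v$ with an integer $j\ge-1$ and $v\in(0,w_i]$. Then $\ell_i\ge j+\mathbf 1\{a>w_i-v\}$. By (26),
$$\mathbb E[\ell_i]\ge j+1-p_i(w_i-v)=q_iT-d-(p_i-q_i)(w_i-v)\ge q_iT-b_i.$$
In case (b) we have $T\le w_i$, so $j\in\{-1,0\}$. If $j=0$, the first bound above equals $p_iT-b_i$. If $j=-1$, then $p_iT\le dp_iw_i\le b_i$. Thus $\mathbb E[\ell_i]\ge x_iT-b_i$ in both cases.

By (25), $\mathbb E[J_i]\le2Te^{-\theta_i}$. Markov's inequality, (27) and (29) give
$$\Pr\{J_i>dw_i\mid E\}\le2q_iTe^{-\eta\theta_i}/d.$$
Also $\ell_i\le T+1$ and $T\le4\theta_i/d^2$. For large $C_\eta$ we have $2T(T+1)e^{-\eta\theta_i}\le d$, and hence
$$\mathbb E[D_i\mid E]\ge x_iT_{m_i}-b_i-q_i.\tag{30}$$

*Step 4: demand against supply.* In any window, at most one delivered update was generated before the window. On $E$, we therefore have $D(I)\le\sum_mk_m+\chi$, where $\chi$ indicates that the latest arrival before $t+T_{m^*}$ belongs to $I$.

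Put $F=F_{\boldsymbol x}(I)$. Since $\sum_{i\in I}x_iT_{m_i}=\sum_mX_m\tau_m$, relations (27), (28) and (30) give
$$b(I)+q(I)+\mathbb E[\chi\mid E]\ge(1-\eta)h\sum_m\Gamma(X_m)\ge(1-3\eta)F.$$
It remains to bound the two error terms, for large $C_\eta$. As $F\ge\theta_{\min}x(I)/e$, we have $q(I)\le\eta F$. If $m^*\ge1$, then $x(I)\ge x_\eta$, and so $\chi\le1\le\eta F$. If $m^*=0$, then (26) and (10) give
$$\mathbb E[\chi\mid E]\le p(I)\le\sum_{i\in I}q_i(1+b_i)\le\eta F+\eta b(I).$$
In either case $(1+\eta)b(I)\ge(1-5\eta)F$. ∎

### C. Proof of Proposition 2

*Step 1: a failure yields an overloaded window.* When mode $l$ starts, each pending request of a group $g\in A_l$ has waited at most $s_{g,l-1}$, where $s_{g,0}=0$.

Suppose that mode $l$ fails at time $v$ because a deadline is reached. Let $u$ be the earliest time, not before the start of this mode, such that throughout $(u,v]$ some request with deadline at most $v$ is pending.

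Every such request of group $g$ was released in $[u-s_{g,l-1},v-s_{g,l}]$. The left endpoint follows from the waiting bound if $u$ is the start of the mode, and from the minimality of $u$ otherwise. Each update counted by $R(u,v)$ completes a distinct request of this kind, and at least one remains pending at $v$.

Suppose instead that the mode fails at time $v$ because it has lasted $H_l$, and let $u$ be its start. The same count applies to all requests pending in $(u,v]$, which were released in $[u-s_{g,l-1},v]$.

Put $j=\lfloor u\rfloor$, $k=\lceil v\rceil$ and $T=k-j$. In both cases,
$$R(j+1,k-1)<D,\tag{31}$$
where $D$ counts the requests of the groups $g\in A_l$ in one of two ways.

- *Type 1.* $T\ge\min_{g\in A_l}\sigma_{g,l}$, and $D$ counts the releases in $[j-s_{g,l-1},k-s_{g,l}]$.
- *Type 2.* $T\ge H_l$, and $D$ counts the releases in $[j-s_{g,l-1},k]$.

*Step 2: the mean demand.* Fix $l$, $j$, $k$ and the type, with $j$ so large that all these intervals lie in positive time. Let $\bar D=\mathbb E[D]$. We claim that some $r\in[x_0,1)$ satisfies
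$$rT-\bar D\ge h_lG(r)=h_l\Gamma^\circ(r).\tag{32}$$

For type 1, let $I=\{g\in A_l:\sigma_{g,l}\le T\}$. By (13), $\bar D\le p(I)T-h_lG(p(I))$. If $p(I)\ge x_0$, take $r=p(I)$. Otherwise take $r=x_0$. Then (32) holds because $G$ is linear on $[0,x_0]$ and $T\ge h_lG(x_0)/x_0$ by (14).

For type 2, take $r=(1+\bar p)/2$. The equality case of (13) gives $\bar D\le\bar pT+z_{l-1}G(r)$. Also $(r-\bar p)T\ge z_l/(1-r)\ge z_lG(r)$. This proves (32).

*Step 3: the probability of (31).* The phases are independent of $R$. By Lemma 1 and Chernoff's bound, the probability of (31) given the phases is at most
$$\exp\{\Lambda(\psi)D-\psi(T-2)\},\qquad0<\psi<\alpha.\tag{33}$$
The contribution of each group to $D$ is almost surely the floor or the ceiling of its mean.

In case (a), take $\psi=1-r$, so that $e^{\Lambda(\psi)}\le1/r$ by (23). The groups are independent. Even if the phase of one group is fixed, we thus have $\mathbb E[r^{-D}]\le r^{-1}e^{\bar D(1-r)/r}$. By (32), the probability of (31) given any one phase is at most $2e\cdot e^{-h_l}$.

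In case (b), take $\psi=r/\Gamma(r)$, so that $\Lambda(\psi)=1/\Gamma(r)\le e/x_0$. If there are $\gamma$ groups, then $D\le\bar D+\gamma$. By (32), the probability of (31) given all phases is at most $\exp(2e+e\gamma/x_0-h_l)$.

*Step 4: from violations to failures.* Fix a source $i$ of group $g$ and a large time $t$. Let $\tau$ be the release time of its last request with $\tau\le t-s_{g,m_g}$. This time is determined by $U_g$, and (13) gives $\tau\ge t-w_g$.

If the request is not discarded, it is completed by time $t$ with an update generated no earlier than $\tau$. Then $\Delta_i(t)\le w_g$. A violation thus requires that the request be discarded during $[\tau,\tau+H_{m_g}]$, in some mode $m+1$ with $m_g\le m\le L$.

At that moment, mode $m+1$ has lasted at most $2H_m$, and each preceding mode lasted at most $H_m$. Hence modes $1,\dots,m$ ran and failed within $[\tau-(m+2)H_m,\tau+H_m]$. For each of them there are at most $50(mH_m)^2$ choices of $j$, $k$ and the type.

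In case (a), condition on $U_g$ and take a union bound over the choices for mode $m$ alone. Summing over $m$ gives (15).

In case (b), condition on all phases and use all $m$ failures. Their intervals $(j+1,k-1]$ are disjoint, so it suffices to sum over choices with disjoint intervals. For each such choice the events (31) are independent by Lemma 1. Multiplying their bounds and using $h_1+\dots+h_m=z_m$ gives (16). ∎

### D. Proof of Theorem 2

If $\boldsymbol\theta$ is feasible, Theorem 1 and (7) give $\bar W\le2\delta/c_0$. Together with (10), this shows that $\Phi\le C$.

Now let $\Phi\le1/400$. Put $\bar F(I)=\int_0^\infty\bar\Gamma(q(I_z))\,dz$ and $[i]=\{1,\dots,i\}$, and define
$$b_i=128\big(\bar F([i])-\bar F([i-1])\big),\qquad p_i=q_i(1+b_i).$$
The function $\bar F$ is supermodular, so $b(I)\ge128\bar F(I)$ for all $I$. With $q_{N+1}=0$, we have $\bar W=\sum_i(q_i-q_{i+1})\bar F([i])$. Hence $q_i\bar F([i])\le\bar W$ for every $i$, and summation by parts gives
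$$\sum_i(p_i-q_i)=128\bar W\le\delta/2.$$

For $x\le\rho$ we have $\bar\Gamma'(x)=(1-x)^{-2}\le1+2\bar\Gamma(x)/\delta$. Therefore
$$\frac{b_i}{128}\le q_i\int_0^{\theta_i}\bar\Gamma'\big(q([i]_z)\big)\,dz\le q_i\theta_i+\frac{2\bar W}\delta\le3\Phi.$$
So $b_i\le1$. Every set $B$ thus has $p(B)\le2q(B)$ and $1-p(B)\ge(1-q(B))/2$. In case (a) it follows that
$$G(p(B))\le2\bar\Gamma(p(B))\le8\bar\Gamma(q(B)).$$

Let each source form its own group. Take $z_m=2^{m+2}\theta_{\min}$ for $m\ge1$, and let $m_i$ be the least $m$ with $z_m\ge8\theta_i$. Then $z_{m_i}\le16\theta_i$, so the right side of (12) equals
$$\int_0^\infty G\big(p(\{i\in I:z_{m_i}>z\})\big)\,dz\le16\cdot8\,\bar F(I)\le b(I).$$
Thus (12) holds. Since $h_m\ge z_m/2$, $m\le z_m$ and $H_m\le16z_m/\delta^2$, the bound (15) gives
$$P_i^{\rm A}\le C\delta^{-4}\sum_{m\ge m_i}z_m^4e^{-z_m/2}\le C\delta^{-4}e^{-2\theta_i}.$$
This is at most $e^{-\theta_i}$ when the constant in the hypothesis on $\theta_{\min}$ is large enough. ∎

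### E. Proof of Theorem 3

*Sufficiency.* Let $\boldsymbol p$ satisfy (20), so that $p_c>\varrho_c$. Fix $\eta\in(0,1/4)$, and use the classes as groups with the rates
$$p'_c=(1-\eta)p_c+\eta\varrho_c\quad(c\ge1),\qquad p'_0=\varrho_0+\eta(1-\varrho)/2.$$
Their sum $\bar p$ is at most $1-\eta(1-\varrho)/2$. In case (b), choose $x_0$ so small that $G\le(1+\eta)\Gamma$.

Give class $c$ the level $z_{m_c}=(1-3\eta)\theta_c$. Let $z_1$ be the smallest of these levels, and add all numbers $2^jz_1$, $j\ge1$, below the largest one as further levels.

If $0\notin I$, divide (12) by $n$. Its left side tends to $1-\eta$ times the left side of (20). Its right side is asymptotically at most $(1+\eta)(1-3\eta)<1-\eta$ times the right side of (20). So (12) holds for large $n$.

Adding class 0 to $I$ raises the right side by at most $\theta_0G(\bar p)=o(w_0)$. It raises the left side by $p'_0w_0-N_0\sim\eta(1-\varrho)w_0/2$. Hence (12) holds for every $I$ when $n$ is large.

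Each interval $[2^jz_1,2^{j+1}z_1)$ contains at most $K+2$ levels, and $z_1\to\infty$. Therefore $m=O(\ln z_m)$, and the $m$-th term of (16) is $\exp(-z_m+O(\ln^2z_m))$. Summing these terms gives $P_i^{\rm A}\le e^{-(1-4\eta)\theta_c}$ in class $c$ for large $n$. Since $\eta$ is arbitrary, the targets are attainable.

*Necessity.* Suppose that the targets are attainable and that (21) holds. From (17), $W\ge(\theta_c/w_c)\Gamma(N_c/w_c)$. Apply Theorem 1 to $(1-\eta)\boldsymbol\theta$, let $n\to\infty$, and then let $\eta\to0$. This gives $\vartheta_c\Gamma(\varrho_c)\le a_c(1-\varrho)$ for $c\ge1$.

By (21), it follows that $\vartheta_c\Gamma'(1-\varrho_0)<a_c$. Since $\Gamma'$ is continuous, all sufficiently small $d>0$ satisfy
$$d<1-\varrho,\qquad3d<\varrho_0,\qquad\vartheta_c\Gamma'(1-\varrho_0+2d)<a_c\quad(c\ge1).$$
Apply Proposition 1 to $(1-\eta)\boldsymbol\theta$ for large $n$, and let $p_c$ be the resulting total rate of class $c$. Then
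$$\sum_{c\ge1}p_c\le1+d-N_0/w_0\le1-\varrho_0+2d\le1-d.$$
Part (b) therefore applies to every union of critical classes. For each $I\subseteq\{1,\dots,K\}$ it gives
$$\sum_{c\in I}\big((1+d)p_cw_c-N_c\big)\ge(1-\eta)^2\int_0^\infty\Gamma\Big(\sum_{c\in I:\,\theta_c>z}p_c\Big)dz.$$
Divide by $n$. Let $n\to\infty$ and then $\eta,d\to0$, along subsequences on which $\boldsymbol p$ converges. The limit satisfies $\sum_{c\ge1}p_c\le1-\varrho_0$ and (20). ∎
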